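# A scaling law for model routing, and the loss that lets self-confidence attain it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model routing lowers inference cost by reserving large models for the queries that need them. We ask how fast error can fall with average cost when both the models and the router are chosen freely, and whether a learned router is needed to reach that rate. First, we characterize the best exponent $\beta$ on every task through the scaling laws of single models. Let $\alpha_q$ be the scaling exponent under a proper scoring rule of order $q$. Whenever $0<\beta<\infty$, the equation $\alpha_q=1-q$ has the unique solution $q=1/(1+\beta)$. Second, if each model separately minimizes the loss of this order, then thresholding self-confidence attains $\beta$. On some tasks no other order does. Third, we determine what is lost by training with log loss. For optimal models with scaling exponent $\alpha<1$ and diminishing returns, self-confidence attains an exponent of at least $\beta(1+\alpha)/(1+\beta)$, and this bound is sharp. A learned router can therefore save a polynomial factor in cost even when every model has zero suboptimality. Changing the training loss removes this advantage.

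## 1 Introduction

A scaling law describes how error falls when every query receives more computation (Kaplan et al., 2020; Hoffmann et al., 2022). Routing gives different queries different amounts (Chen et al., 2023; Ong et al., 2024). What scaling law does the best routing system obey? And how much of its gain is available from the models' own confidence?

Zhang and Hardt (2026) connect the second question to the lowest loss achievable at each model size. A predictor that beats self-confidence can be merged into the model, so its advantage is at most the model's suboptimality plus a capacity gain. For two models, they bound the additional weak-model errors that a router can catch. Their bound on the full routing advantage needs a sign condition on the strong model's errors, and they leave the strong model's contribution open.

In this paper, we compare self-confidence with entire routing systems, whose strong models may be arbitrarily large. Our key observation is that *single models scored by the right loss already determine the scaling law of routing*. That loss rewards a model for concentrating its errors on queries it can recognize. Log loss rewards this too little, and we compute the resulting gap.

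### 1.1 Our Contributions

**Single models determine the scaling law of routing.** Suppose the best system of average cost $C$ has error about $C^{-\beta}$. We score single models by a *power loss* of order $q\in(0,1)$, whose floor at size $P$ is about $P^{-\alpha_q}$. With no assumption on the task beyond $0<\beta<\infty$, we prove (Theorem 1)

$$\boxed{\;\beta=\frac{1-q}{q}\quad\text{at the unique order }q\text{ with}\quad\alpha_q=1-q\;}.$$

**Self-confidence attains this law.** Train one model per size with the loss of that order, and run the models in turn until one is confident enough. This cascade attains $\beta$, even if each model misses the floor by a constant factor. There are tasks on which every other order fails (Proposition 1).

**Suboptimality and capacity bound the full routing advantage.** Now let the log-loss floor decay as $P^{-\alpha}$. One confidence cascade of average cost $O(P)$ competes with all systems at once. Its error is at most $1+\eta$ times the competitor's, plus suboptimality, a capacity gain, and a lower-order term (Theorem 2). The capacity gain depends only on the competitor's *average* cost. No condition on strong-model errors is needed.

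**Log loss guarantees exactly a $1/(1+\alpha)$ power of the speedup.** For log-loss-optimal models with diminishing returns, let $\gamma$ be the exponent of confidence cascades. The possible triples with $0<\alpha<1$ are exactly (Theorem 3)

$$\alpha\le\beta\le\frac{\alpha}{1-\alpha},\qquad \frac{\beta(1+\alpha)}{1+\beta}\le\gamma\le\beta .$$

In terms of exponents, if the best system saves a factor $F$ in cost, self-confidence saves at least $F^{1/(1+\alpha)}$, and sometimes no more.

**Main takeaway.** A learned router can improve on the scaling exponent of self-confidence only when the models fall short on the matching power loss.

## 2 Related Work

**Performance prediction and loss minimization.** Błasiok et al. (2024) show that loss-optimal networks are multicalibrated at most sizes. Gollakota et al. (2025) relate loss prediction to multicalibration. Zhang and Hardt (2026) bound the advantage over self-confidence by suboptimality and added capacity. Section 4 uses the argument common to these works: a correctable error lowers the loss of a slightly larger model. We apply it across many sizes, with truncations of a competing system as the corrections.

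**Model routing and cascading.** For fixed models, Jitkrittum et al. (2023) identify when confidence is an optimal deferral rule, and Dekoninck et al. (2025) derive optimal policies from quality estimates. Peale et al. (2026) use higher-order calibration to compete with routers that see only the weak model's prediction. Our competitors may read the query and use different models altogether.

**Limits of adaptive inference.** Hor et al. (2024) bound the gains from a given pool through an oracle router. Khalaf et al. (2026) derive scaling laws for repeated, conditionally independent calls to noisy classifiers. They obtain the exponent $\alpha/(1-\alpha)$, with $\alpha$ a tail index of query difficulty. The same expression is the upper end of our range. Our characterization assumes neither independence nor a model of difficulty.

**Training for cascades.** Wang et al. (2024) and Rabanser et al. (2025) improve cascades empirically by changing the small model's loss. Liu et al. (2026) give Bayes-consistent losses for training classifiers jointly with a router. Our guarantee concerns size-limited models that are trained separately, with one loss for all cost budgets.

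**Scoring rules and related techniques.** The power loss belongs to the Beta family of Buja et al. (2005). The order $1/(1+\beta)$ echoes the Rényi orders in coding and guessing (Campbell, 1965; Arıkan, 1996). Truncating an algorithm by its running time is standard in average-case complexity (Impagliazzo, 1995). Stopping once the remaining risk falls below the price of continuing is the ski-rental idea (see Ma and Tzamos, 2023). Our examples adapt the Zipf models of Hutter (2021) and Michaud et al. (2023).

## 3 Single Models Determine the Scaling Law of Routing

We show that models with small power loss yield good cascades, and that good routing systems yield models with small power loss. Appendix A.1 contains the proofs.

### 3.1 Problem Definition

A task is a distribution of queries and answers $(X,Y)$, with $2\le K<\infty$ possible answers. A model $f$ outputs a distribution $f(\cdot\mid x)$, and its answer $\hat f(x)$ is the mode under a fixed tie-breaking rule. Its *doubt* $d_f(x)=1-f(\hat f(x)\mid x)$ is one minus its self-confidence. Write $W_f=\mathbf 1\{\hat f(X)\ne Y\}$ and $\operatorname{Err}(f)=\mathbb E[W_f]$.

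Models and their components have integer sizes, and $\mathcal F_P$ contains the models of size at most $P$. We follow the accounting of Zhang and Hardt (2026). Sizes of components add, a stored scalar costs at most one, and fixed arithmetic and decision operations are free. The log loss, its floor, and suboptimality are

$$L_Y(f)=\mathbb E[-\log f(Y\mid X)],\qquad L_Y^*(P)=\inf_{f\in\mathcal F_P}L_Y(f),\qquad \delta_P(f)=L_Y(f)-L_Y^*(P).$$

**Systems.** A *system* $S$ returns an answer $\hat s(x)$ at a finite cost $T(x)\ge1$. For $Q\ge1$, its *truncation at $Q$* returns $\hat s(x)$ if $T(x)\le Q$ and a failure symbol otherwise. Our only requirement is that this truncation has size at most $Q$. We write $\operatorname{Err}(S)=\Pr(\hat s(X)\ne Y)$ and $\operatorname{Cost}(S)=\mathbb E[T(X)]$.

If size measures worst-case computation, every deterministic algorithm is a system, up to the overhead of counting steps. If size counts parameters, charge each query for the components it runs. Suppose that, for every $Q$, the components of size at most $Q$ have total size at most $wQ$. The requirement then holds after multiplying costs by $O(w)$. This covers pools with a bounded number of models, routers, and verifiers per doubling of size.

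**Confidence cascades.** A *ladder* is a sequence $f_j\in\mathcal F_{P_j}$ with integers $P_0\ge1$ and $2P_j\le P_{j+1}\le8P_j$. A *confidence cascade* runs finitely many of these models in increasing order. It returns the first answer whose doubt is at most that model's threshold, and its last model always answers. It pays $P_j$ for running $f_j$. After doubling its cost to cover the thresholds, it is a system.

**Exponents.** The *exponent* of a function $G\ge0$ is $\liminf_{z\to\infty}\log(1/G(z))/\log z$. We use three exponents throughout:

- $\alpha$, for the log-loss floor $L_Y^*(P)$;
- $\beta$, the *routing exponent*, for the infimum of errors of systems with average cost at most $C$;
- $\gamma$, for the same infimum over confidence cascades on a given ladder.

Since cascades are systems, $\gamma\le\beta$.

### 3.2 Small Power Loss Gives a Good Cascade

For $q\in(0,1)$, define the *power loss*

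$$L_q(f)=\mathbb E\big[(1-q)\,d_f(X)^q+q\,W_f\,d_f(X)^{q-1}\big],\tag{1}$$

with $0\cdot\infty=0$. Let $L_q^*(P)$ be its infimum over $\mathcal F_P$, and let $\alpha_q$ be the exponent of $L_q^*$.

If an answer is wrong with probability $e$, the expected loss is uniquely minimized at doubt $e$, where it equals $e^q$. A calibrated model therefore has $L_q(f)=\mathbb E[d_f^q]$. At a fixed error rate, this is largest when all queries look equally risky. It shrinks as the model's performance becomes more predictable from its own confidence.

**Lemma 1 (From loss to routing).** *Let $\theta\in(0,1)$ and $n=2+\log_2(1/\theta)$. Suppose a ladder satisfies*

$$L_q(f_j)\le\theta^q(P_k/P_j)^{1-q}\qquad\text{whenever }P_k\le P_j\le8P_k/\theta .$$

*Consider the cascade that starts at $f_k$, uses thresholds $\theta P_j/P_k$, and ends once the threshold reaches one. Its error is at most $n\theta/q$ and its average cost is at most $9nP_k/(1-q)$.*

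The lemma assumes neither calibration nor any relation between the errors of different models.

### 3.3 Good Routing Gives Small Power Loss

For the converse, we run systems of many average costs under one deadline and keep the answer of the most expensive one that finishes. Which system this is tells us how much to doubt the answer.

**Lemma 2 (From routing to loss).** *Let $b=(1-q)/q$, $N=2^n$, and $M\ge1$. Suppose systems $S_1,\dots,S_n$ satisfy $\operatorname{Cost}(S_i)\le2^i$ and $\operatorname{Err}(S_i)\le M2^{-ib}$. Then some model $f$ of size at most $(n+1)(N+1)$ satisfies*

$$L_q(f)\le(n+1)(M+8)\,N^{-(1-q)}.$$

The two lemmas lose only logarithmic factors, so together they determine the routing exponent.

**Theorem 1 (Scaling law for routing).** *For every task and every $q\in(0,1)$,*

$$\boxed{\;\beta\ge\frac{1-q}{q}\iff\alpha_q\ge1-q\;}.\tag{2}$$

*If $0<\beta<\infty$, then $q=1/(1+\beta)$ is the unique solution of $\alpha_q=1-q$. At this order, every ladder with $L_q(f_j)\le P_j^{o(1)}L_q^*(P_j)$ has $\gamma=\beta$.*

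The left side of Equation 2 involves all pools, routers, and orders of calls. The right side involves one model at a time. The theorem also limits how far routing can improve a scaling law.

**Corollary 1 (Range of the routing exponent).** *If $\alpha<1$, then $\alpha\le\beta\le\alpha/(1-\alpha)$.*

**Additional results.** First, the order in Theorem 1 cannot be changed. For every $\beta\in(0,\infty)$, there is a task on which optimal ladders of every other order have $\gamma<\beta$ (Proposition 1, Appendix A.4).

Second, the proof of Theorem 1 uses only that the penalty for an answer lies in $[0,1]$. The theorem therefore holds with any such penalty in place of the error indicator, both in $\operatorname{Err}$ and in Equation 1. On a task with irreducible error, the penalty $\max_y\Pr(Y=y\mid x)-\Pr(Y=\hat y\mid x)$ for answer $\hat y$ gives the same law for excess error.

## 4 Log Loss Recovers a Fixed Share of the Speedup

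Models are usually trained with log loss, which brings no guarantee of optimal power loss. We now determine what their self-confidence achieves. Appendices A.2–A.4 contain the proofs.

### 4.1 Setup

Write $\delta_j=\delta_{P_j}(f_j)$. For $\nu\in(0,1)$, call a ladder *$\nu$-regular* if there is a constant $A$ such that

$$L_Y^*(P_j)-L_Y^*(P_j+Q)\le A\,Q\,P_j^{-1-\nu}\qquad\text{for all }j\text{ and }Q\ge0.\tag{3}$$

Call it *regular* if it is $\nu$-regular for every $\nu\in(0,\alpha)$. These conditions express diminishing returns and concern only the sizes $P_j$. Equation 3 holds at all sizes for a floor of the form $L_\infty+BP^{-\nu}$. Suitable sizes also exist when the floor is not convex.

**Lemma 3 (Regular sizes exist).** *Let $L_\infty=\lim_PL_Y^*(P)$. There are sizes $P_j\in[4^j,2\cdot4^j]$ that satisfy Equation 3 for every $\nu\in(0,1)$ with $L_Y^*(P)-L_\infty=O(P^{-\nu})$.*

### 4.2 Suboptimality Bounds the Full Routing Advantage

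A competitor with small average cost rarely uses its large models, so a small truncation reproduces most of its answers. A model near the floor gains little from having that truncation attached. It must therefore be confident on most queries that the competitor answers cheaply and correctly. Its confident errors must also be mostly shared with the competitor. Applying both facts along the ladder gives the following bound.

**Theorem 2 (Self-confidence against every system).** *Fix a $\nu$-regular ladder and $\eta\in(0,1]$. There is a constant $c=c(\nu,A,\eta)$ with the following property. For every $k$, some confidence cascade $S_k^{\mathrm{conf}}$ has average cost at most $cP_k$ and satisfies, for every system $S$,*

$$\boxed{\;\operatorname{Err}(S_k^{\mathrm{conf}})\le(1+\eta)\operatorname{Err}(S)+c\Big[\sum_{j\ge k}\delta_j+\frac{\operatorname{Cost}(S)}{P_k^{1+\nu}}+P_k^{-\nu/(1-\nu)}\Big]\;}.\tag{4}$$

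The first term in brackets is suboptimality. Up to a constant, the second is the capacity gain that Equation 3 allows for $\operatorname{Cost}(S)$ added parameters. The third does not affect exponents, by Corollary 1. The bound permits irreducible loss and does not depend on $K$ or on the sizes of the competitor's models.

### 4.3 The Exact Range of Exponents

Equation 4 gives the best possible exponent, even if we allow more general uses of the models' outputs. An *output-only policy* is a deterministic procedure that calls ladder models in any order, pays for each call, and sees the query only through their outputs.

**Theorem 3 (Sharp exponents under log loss).** *Let $0<\alpha<1$.*

*(a) Every regular ladder with $\delta_j\le P_j^{-\sigma+o(1)}$, where $\sigma>0$, satisfies*

$$\boxed{\;\gamma\ge\min\Big\{\sigma,\ \frac{\beta(1+\alpha)}{1+\beta}\Big\}\;}.\tag{5}$$

*(b) A triple $(\alpha,\beta,\gamma)$ occurs for some task, model class, and regular ladder with all $\delta_j=0$ if and only if*

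$$\alpha\le\beta\le\frac{\alpha}{1-\alpha}\qquad\text{and}\qquad\frac{\beta(1+\alpha)}{1+\beta}\le\gamma\le\beta .\tag{6}$$

*In the examples with the smallest $\gamma$, the exponent $\beta$ is attained by a router that only selects a model from the same ladder.*

*(c) For every such $\alpha,\beta$ and every $\alpha<\sigma<\beta(1+\alpha)/(1+\beta)$, some example satisfies the hypotheses of (a) with $\gamma=\sigma$.*

*In the examples for (b) and (c), output-only policies cannot exceed the exponent $\gamma$.*

Under power laws, reaching error $\epsilon$ costs about $\epsilon^{-1/\alpha}$ with one model, $\epsilon^{-1/\beta}$ with the best system, and $\epsilon^{-1/\gamma}$ with self-confidence. The lower bound on $\gamma$ in Equation 6 is equivalent to

$$\frac1\alpha-\frac1\gamma\ \ge\ \frac1{1+\alpha}\Big(\frac1\alpha-\frac1\beta\Big),$$

which is the speedup statement of Section 1.1.

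The extreme task mixes *facts* with a rule that has rare *exceptions*. A model notices when it lacks a fact, but it cannot notice an exception it has not learned. Log loss assigns almost all capacity to facts, because they are more frequent. A cascade needs its small models to learn exceptions, because unknown facts can be escalated. For $\alpha=1/3$, this task has $\beta=1/2$. Self-confidence attains $4/9$ under log loss and $1/2$ under the power loss of order $2/3$.

## 5 Conclusion

The scaling law of routing is determined by how well single models can localize their own errors. The power loss measures this ability, and at the matching order self-confidence attains the best exponent of any system. Under log loss, suboptimality and capacity still bound the full routing advantage. That bound leaves room for a polynomial saving in cost, and routers can realize it.

**Limitations and further directions.** Our results concern population losses and, apart from the explicit bounds, asymptotic exponents. We have not optimized constants or run experiments. When size counts parameters, pools with polynomially many experts of one size incur the factor $w$ of Section 3.1. Our sharpness examples use a class of sparse models. The power loss is unbounded near zero doubt, and its optimization and sample complexity remain to be studied.

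## A Proofs and Additional Results

### A.1 Proofs for Section 3

**Proof of Lemma 1.** Let $\theta_j=\theta P_j/P_k$, and let $m$ be the first index with $\theta_m\ge1$. Since $\theta_{m-1}<1$, we have $P_m\le8P_k/\theta$ and $m-k+1\le n$. For $k\le j\le m$, the two terms of Equation 1 give

$$\Pr(d_{f_j}>\theta_j)\le\frac{L_q(f_j)}{(1-q)\theta_j^{q}}\le\frac{P_k}{(1-q)P_j},\qquad \mathbb E\big[W_{f_j}\mathbf 1\{d_{f_j}\le\theta_j\}\big]\le\frac{\theta_j^{1-q}L_q(f_j)}{q}\le\frac\theta q .$$

The model that answers always has $d_{f_j}\le\theta_j$, so summing the second bound gives the error. The cascade runs $f_{j+1}$ only if $d_{f_j}>\theta_j$. By the first bound and $P_{j+1}\le8P_j$, its average cost is at most $P_k+8nP_k/(1-q)$. ∎

**Proof of Lemma 2.** Let $S_0$ return a constant answer at cost one. It satisfies the hypotheses with $i=0$. Let $I(x)$ be the largest $i\in\{0,\dots,n\}$ with $T_i(x)\le N$, and set

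$$d_i=\min\{1/3,\ N2^{-i/q}\}.$$

When $I(x)=i$, the model $f$ puts mass $1-d_i$ on $\hat s_i(x)$ and spreads the rest uniformly. Its answer is then $\hat s_i(x)$ and its doubt is $d_i$. It uses $n+1$ truncations at $N$ and $n+1$ scalars.

Let $m_i=\Pr(I=i)$ and $e_i=\mathbb E[W_f\mathbf 1\{I=i\}]$. For $i<n$, the event $I=i$ implies $T_{i+1}>N$, so Markov's inequality gives $m_i\le2^{i+1}/N$. This bound holds trivially for $i=n$. Hence

$$m_id_i^q\le2N^{q-1}.$$

If $d_i=N2^{-i/q}$, then $e_i\le M2^{-ib}$ gives $e_id_i^{q-1}\le MN^{q-1}$. Otherwise $d_i=1/3$ and $2^i\le(3N)^q$, so $e_i\le m_i$ gives $e_id_i^{q-1}\le6N^{q-1}$. The result follows from $L_q(f)\le\sum_i(m_id_i^q+e_id_i^{q-1})$. ∎

**Proof of Theorem 1.**

*Step 1: if $L_q(f_j)\le P_j^{-a+o(1)}$ with $1-q\le a<\infty$, then $\gamma\ge a/q$.* Fix $0<b<a/q$ and set $\theta=P_k^{-b}$. For large $k$, uniformly over $P_k\le P_j\le8P_k^{1+b}$,

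$$L_q(f_j)\le P_k^{-a+o(1)}(P_k/P_j)^a\le\theta^q(P_k/P_j)^{1-q}.$$

Lemma 1 gives error $O(P_k^{-b}\log P_k)$ at average cost $O(P_k\log P_k)$. Consecutive sizes differ by a bounded factor, so $\gamma\ge b$. Let $b$ increase to $a/q$.

Now choose a ladder with $L_q(f_j)\le L_q^*(P_j)+2^{-P_j}$. Since $\beta\ge\gamma$, we obtain

$$\alpha_q\ge1-q\quad\Longrightarrow\quad\beta\ge\alpha_q/q\ge(1-q)/q.\tag{7}$$

*Step 2: prove the converse.* Suppose $\beta\ge b=(1-q)/q$, and fix $\xi>0$. There is a constant $M_\xi\ge1$ such that, for every $i$, some system has average cost at most $2^i$ and error at most $M_\xi2^{-i(b-\xi)}$. Lemma 2 with $M=M_\xi N^\xi$ gives

$$L_q^*\big((n+1)(N+1)\big)=O\big(nN^{q-1+\xi}\big)\qquad\text{for }N=2^n.$$

The floor is non-increasing, so $\alpha_q\ge1-q-\xi$. Letting $\xi\to0$ proves Equation 2.

*Step 3: identify the order.* Let $q=1/(1+\beta)$. Step 2 gives $\alpha_q\ge1-q$, and Equation 7 then gives $\alpha_q\le q\beta=1-q$. For any orders $q_1<q_2$, the bound $d_f\le1$ implies $L_{q_2}\le(q_2/q_1)L_{q_1}$, so $\alpha_{q_2}\ge\alpha_{q_1}$. Thus $\alpha_q=1-q$ has at most one solution. Finally, for a ladder as in the theorem, Step 1 with $a=1-q$ gives $\gamma\ge\beta$. ∎

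**Proof of Corollary 1.** A model that errs gives the correct answer probability at most $1/2$, so $\operatorname{Err}(f)\le L_Y(f)/\log2$. A single model is a system, so $\beta\ge\alpha$.

Conversely, suppose $\operatorname{Err}(f)\le e\le1/3$ with $e>0$. Reset the doubt of $f$ to $e$ and spread it uniformly over the other answers. This adds one scalar and gives log loss at most $-\log(1-e)+e\log(K/e)$. The weighted AM–GM inequality gives $(1-q)d^q+qd^{q-1}\ge1$, so $\operatorname{Err}(f)\le L_q(f)$. Together these facts show that $\alpha\ge\alpha_q$ for every $q$.

For any finite $0<b\le\beta$, Theorem 1 with $q=1/(1+b)$ now gives $\alpha\ge b/(1+b)$. Hence $b\le\alpha/(1-\alpha)$. ∎

### A.2 Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** Let $N=4^j$ and $\mu=(L_Y^*(N)-L_\infty)/N$. Choose $P_j$ to minimize $L_Y^*(P)+\mu P$ over the integers in $[N,2N]$. For $P>2N$, this objective is at least $L_\infty+2\mu N$, which is its value at $N$. Thus $P_j$ minimizes it over all integers $P\ge N$, and $L_Y^*(P_j)-L_Y^*(P_j+Q)\le\mu Q$. Under the hypothesis, $\mu=O(P_j^{-1-\nu})$. ∎

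The next lemma uses a truncated system to correct a model in three ways.

**Lemma 4 (Three corrections).** *Let $f\in\mathcal F_P$ have finite log loss and doubt $d$. Let $S$ have error $\epsilon$, let $Q\ge1$, and let $R$ be a set of queries whose indicator has size at most $M$. Put $\pi=\Pr(T>Q)$ and $G=L_Y(f)-L_Y^*(P+Q+M+1)$. For $\theta\in(0,1/8]$ and $\lambda\in(0,1/2]$,*

$$\Pr(d>\theta)\le\pi+(2G+3\epsilon)/\theta,\tag{8}$$

$$\Pr(d\le\theta,\ \hat f\ne Y,\ \hat s=Y)\le2G+2\theta(\epsilon+\pi),\tag{9}$$

$$\Pr(R,\ \hat f\ne Y)-\Pr(R,\ \hat s\ne Y)\le\pi+2G/\lambda+4\lambda\epsilon.\tag{10}$$

*Equations 8 and 9 hold with $M=0$.*

**Proof.** Each model $h$ below uses $f$, the truncation at $Q$, and at most one scalar. Only the last one uses $R$. By the definition of the floor, each satisfies

$$\mathbb E\Big[\log\frac{h(Y\mid X)}{f(Y\mid X)}\Big]\le G.$$

Write $H=\{T\le Q\}$. We repeatedly use $\log z\ge1-1/z$, and we set $h=f$ wherever no change is specified.

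*Step 1: correct excess doubt.* On $H$, let $h$ be the equal mixture of $f$ and the point mass at $\hat s$. If $\hat s\ne Y$, the log ratio is $-\log2$. If $\hat s=Y$, put $z=f(Y\mid X)\le1-d$. The log ratio is then

$$\log\frac{1+z}{2z}\ge\frac{1-z}{1+z}\ge\frac d2 .$$

Hence $\mathbb E[d\,\mathbf 1\{H,\hat s=Y\}]\le2G+2\epsilon\log2$, and so $\mathbb E[d\,\mathbf 1_H]\le2G+3\epsilon$. Markov's inequality gives Equation 8.

*Step 2: correct excess confidence.* Let $B=\{d\le\theta\}\cap(H^c\cup\{\hat s\ne\hat f\})$. This event is determined by $f$ and the truncation. On $B$, let $h$ double the probability of every answer other than $\hat f$, leaving $1-2d$ on $\hat f$. The log ratio is $\log2$ if $\hat f\ne Y$. Otherwise it is at least $-d/(1-2d)\ge-4\theta/3$. Since $\Pr(B,\hat f=Y)\le\pi+\epsilon$,

$$\Pr(B,\hat f\ne Y)\log2\le G+\tfrac43\theta(\pi+\epsilon).$$

The event in Equation 9 lies in $B\cap\{\hat f\ne Y\}$, and $4/(3\log2)<2$.

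*Step 3: correct the answer.* On $D=R\cap H\cap\{\hat s\ne\hat f\}$, let $h$ move mass $\lambda f(\hat s\mid x)$ from $\hat f$ to $\hat s$. This multiplies the probability of $\hat s$ by $1+\lambda$. Since $\hat f$ is the mode, its probability is multiplied by at least $1-\lambda$. Let $p_1=\Pr(D,\hat s=Y)$ and $p_0=\Pr(D,\hat f=Y)\le\epsilon$. Then

$$\frac{\lambda p_1}{1+\lambda}-\frac{\lambda p_0}{1-\lambda}\le G,\qquad\text{so}\qquad p_1-p_0\le\frac{2G}{\lambda}+4\lambda\epsilon.$$

The left side of Equation 10 is at most $\pi+p_1-p_0$. ∎

**Proof of Theorem 2.** Write $P=P_k$, $r_j=P_j/P$, and $\delta=\sum_{j\ge k}\delta_j$. We may assume $\delta<\infty$. Implied constants depend only on $\nu,A,\eta$.

*Step 1: define the cascade.* Set

$$\omega=1+\frac\nu2,\qquad\zeta=\frac1{1-2^{-\nu/4}},\qquad\tau=\frac{\eta}{2\zeta+10},$$

$$\theta=\min\Big\{1,\ \inf_S\big[\operatorname{Err}(S)+\delta+\operatorname{Cost}(S)P^{-1-\nu}\big]\Big\}.$$

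Costs are at least one, so $\theta>0$. Let $\ell\ge k$ be the last index with $\theta r_\ell^\omega\le1$, and let $m$ be the first index with $r_m\ge2/\theta$. Then

$$r_\ell\le1/\theta,\qquad r_\ell^{-\omega}\le64\theta,\qquad m>\ell,\qquad r_m\le16/\theta.$$

The cascade runs $f_k,\dots,f_\ell$ with thresholds $\theta_j=\tau\theta r_j^\omega$, and then runs $f_m$. The thresholds are at most $\tau\le1/8$ and sum to at most $2\tau$.

For a system $S$ with error $\epsilon$ and finite average cost $C$, write $\Gamma=CP^{-1-\nu}$. We apply Lemma 4 to $f_j$ with $Q_j=Cr_j^{1+3\nu/4}$ and $M=0$. Markov's inequality and Equation 3 give

$$\pi_j\le r_j^{-1-3\nu/4},\qquad G_j\le\delta_j+2A\Gamma r_j^{-\nu/4}.\tag{11}$$

*Step 2: bound the cost.* If $\theta=1$, then $\ell=k$ and the cost is at most $17P$. Otherwise choose $S$ with $\epsilon+\delta+\Gamma\le2\theta$. Equations 8 and 11 give $\Pr(d_{f_j}>\theta_j)=O(r_j^{-\omega})$ for $k\le j\le\ell$. The average cost is therefore at most

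$$P+\sum_{j=k}^{\ell-1}8Pr_j\,O(r_j^{-\omega})+\frac{16P}{\theta}\,O(r_\ell^{-\omega})=O(P).$$

*Step 3: bound the errors before the last model.* Now let $S$ be any system of finite average cost. Let $R$ be the set of queries that reach $f_m$. Outside $R$, the cascade errs while $S$ is correct only if the event in Equation 9 occurs for some $k\le j\le\ell$. By Equation 11 and $\sum_{j\ge k}r_j^{-\nu/4}\le\zeta$, this has probability at most

$$\sum_{j=k}^{\ell}\big[2G_j+2\theta_j(\epsilon+\pi_j)\big]\le2\delta+4A\zeta\Gamma+4\tau\epsilon+2\zeta\tau\theta.\tag{12}$$

*Step 4: bound the errors of the last model.* The indicator of $R$ has size at most $M=\sum_{j=k}^\ell(P_j+1)\le4P/\theta$. Apply Lemma 4 to $f_m$ with $Q=C/(\tau\theta)$ and $\lambda=\tau$. Then $\pi\le\tau\theta$, and $P_m\ge P/\theta$ gives

$$G\le\delta+A(2Q+M)(\theta/P)^{1+\nu}=O\big(\delta+\Gamma+\theta^\nu P^{-\nu}\big).$$

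By Young's inequality, any fixed multiple of $\theta^\nu P^{-\nu}$ is at most $\tau\theta+O(P^{-\nu/(1-\nu)})$. Equation 10 thus yields

$$\Pr(R,\hat f_m\ne Y)-\Pr(R,\hat s\ne Y)\le4\tau\epsilon+2\tau\theta+O\big(\delta+\Gamma+P^{-\nu/(1-\nu)}\big).\tag{13}$$

The cascade's error exceeds $\epsilon$ by at most the sum of Equations 12 and 13. Substituting $\theta\le\epsilon+\delta+\Gamma$ makes the total coefficient of $\epsilon$ equal to $(2\zeta+10)\tau=\eta$. This proves Equation 4. ∎

### A.3 Tasks with Facts and Exceptions

A *sparse task* has binary answers and parameters $0\le s_t\le e_t$, with $e_t>0$, for two types $t\in\{1,2\}$. Draw the type $t$ and the answer $Y\in\{0,1\}$ uniformly and independently. Then draw a position $I\in\{1,2,\dots,\infty\}$ with

$$\Pr(I>n\mid t,Y=0)=(n+1)^{-s_t},\qquad\Pr(I>n\mid t,Y=1)=(n+1)^{-e_t}.$$

The query consists of its type and a vector indexed by $\{1,2\}\times\{1,2,\dots\}$. Coordinate $(t,I)$ equals $2Y-1$, and all others are zero. The query space includes the all-zero *blank* query of each type, which corresponds to $I=\infty$. A type with $s_t=e_t$ consists of facts. A type with $s_t=0$ follows the rule $Y=0$ with exceptions.

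We define the size of a map as the number of coordinates it depends on, with the type available for free. This satisfies the accounting of Section 3.1. Ties are broken in favor of answer 0. The optimal models below are clipped affine functions of the type and the coordinates they read.

For real $n\ge0$, put

$$u_t(n)=\tfrac14(n+1)^{-s_t}\ \ge\ v_t(n)=\tfrac14(n+1)^{-e_t}.$$

A query is *unseen* by a map if all coordinates that the map reads are zero. Suppose a map reads $n$ coordinates of type $t$. The probabilities of finite positions are non-increasing, so its unseen queries of type $t$ have mass at least $u_t(n)$ with $Y=0$ and at least $v_t(n)$ with $Y=1$. Reading the first $n$ coordinates gives equality in both bounds. Any other choice makes the second bound strict.

**Lemma 5 (Optimal models).** *Let $a_t=e_t$ for log loss, and let $a_t=qe_t+(1-q)s_t$ for the power loss of order $q$. Put $a=\min\{a_1,a_2\}$ and $\kappa_t=(1+a)/(1+a_t)$. Optimal models of each size $P$ exist. Each reads the first $n_t=P^{\kappa_t+o(1)}$ coordinates of type $t$ and almost surely outputs the posterior given what it reads. The floor is $P^{-a+o(1)}$, and it decreases by at most $P^{-1-a+o(1)}$ from size $P-1$ to size $P$.*

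**Proof.** Given the coordinates read, the posterior is the unique optimal output for either loss. Seen queries then contribute no loss. The unseen queries of one type, with answer masses $u$ and $v$, contribute

$$\Phi(u,v)=u\log(1+v/u)+v\log(1+u/v)\qquad\text{or}\qquad\Phi(u,v)=(u+v)^{1-q}\min\{u,v\}^q,$$

respectively. Both functions strictly increase in each argument. Optimal models therefore read initial segments, with $n_1+n_2=P$ chosen to minimize $\phi_1(n_1)+\phi_2(n_2)$, where $\phi_t(n)=\Phi(u_t(n),v_t(n))$.

For log loss, $v_t\log2\le\phi_t\le v_t[1+\log(1+u_t/v_t)]$, and

$$-(n+1)\phi_t'(n)=s_tu_t\log(1+v_t/u_t)+e_tv_t\log(1+u_t/v_t)$$

lies between $e_tv_t\log2$ and $e_t\phi_t$. For the power loss, $\phi_t$ is within a factor of two of $u_t^{1-q}v_t^q$, and $-(n+1)\phi_t'(n)$ lies between $qe_t\phi_t$ and $e_t\phi_t$. In both cases,

$$\phi_t(n)=n^{-a_t+o(1)},\qquad g_t(n):=\phi_t(n-1)-\phi_t(n)=n^{-1-a_t+o(1)}.\tag{14}$$

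Moving one coordinate between types cannot improve an optimal model. Thus $g_1(n_1)\ge g_2(n_2+1)$ if $n_1\ge1$, and $g_2(n_2)\ge g_1(n_1+1)$ if $n_2\ge1$. The $g_t$ are positive and tend to zero, so both $n_t$ tend to infinity with $P$. Equation 14 then gives $(1+a_1)\log n_1\sim(1+a_2)\log n_2$. Since $P/2\le\max_tn_t\le P$, we get $n_t=P^{\kappa_t+o(1)}$.

The floor is $P^{-a+o(1)}$ because $\min_t\kappa_ta_t=a$. Dropping the last coordinate of type 1 raises the loss by $g_1(n_1)=P^{-1-a+o(1)}$, which proves the final claim. ∎

Summing the final bound over sizes shows that every ladder on a sparse task with $\alpha<1$ is regular.

**Lemma 6 (Limits on sparse tasks).** *Fix a type $t$.*

*(i) If $s_t<1$, then $\beta\le e_t/(1-s_t)$.*

*(ii) Suppose each $f_j$ reads an initial segment of at most $P_j^{\kappa+o(1)}$ coordinates of type $t$, where $\kappa>0$ and $\kappa s_t<1$. Then output-only policies have exponent at most $\kappa e_t/(1-\kappa s_t)$.*

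**Proof.** (i) Let $T_0$ be the cost of a system $S$ on the blank query of type $t$. The truncation at $T_0$ reads at most $T_0$ coordinates and gives one answer on all its unseen queries of type $t$. Hence $\operatorname{Err}(S)\ge v_t(T_0)$. If $T_0\ge2$, the truncation at $T_0/2$ fails on the blank query, and so it fails on all its unseen queries of type $t$. Hence $\operatorname{Cost}(S)\ge T_0u_t(T_0)/2$. In either case $T_0=O(\operatorname{Cost}(S)^{1/(1-s_t)})$, and the claim follows.

(ii) A policy that calls no model has error $1/2$. Otherwise, let $P$ be the largest size it calls on the blank query of type $t$. The models called read, within type $t$, only the first $n\le P^{\kappa+o(1)}$ coordinates. Every query of type $t$ with $I>n$ produces the same sequence of calls and the same answer. The error is therefore at least $v_t(n)\ge P^{-\kappa e_t-o(1)}$, and the average cost is at least $Pu_t(n)\ge P^{1-\kappa s_t-o(1)}$. Eliminating $P$ proves the claim. ∎

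### A.4 Sharpness of the Exponents and of the Loss

**Proof of Theorem 3.**

*Step 1: prove (a).* Corollary 1 gives $0<\beta<\infty$. Fix $0<\nu<\alpha$ and $0<b<\beta$, and set $C=P_k^{(1+\nu)/(1+b)}$. For large $k$, some system has average cost at most $C$ and error at most $C^{-b}=CP_k^{-1-\nu}$. Also $\sum_{j\ge k}\delta_j\le P_k^{-\sigma+o(1)}$. Theorem 2 gives

$$\gamma\ge\min\Big\{\sigma,\ \frac{b(1+\nu)}{1+b},\ \frac{\nu}{1-\nu}\Big\}.$$

Let $\nu\to\alpha$ and $b\to\beta$. The last entry can be dropped, since $\beta(1+\alpha)/(1+\beta)\le\beta\le\alpha/(1-\alpha)$. This proves (a). Together with Corollary 1 and $\gamma\le\beta$, it also shows that Equation 6 is necessary.

*Step 2: construct a task with given $\alpha$ and $\beta$.* Let the numbers $\alpha,\beta,\gamma$ satisfy Equation 6, and put $\kappa=(1+\alpha)/(1+\beta)$. Take the sparse task with

$$(s_1,e_1)=\Big(1-\frac\alpha\beta,\ \alpha\Big),\qquad(s_2,e_2)=\Big(\frac1\kappa-\frac\beta\gamma,\ \beta\Big).\tag{15}$$

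Equation 6 gives $0\le s_1\le\alpha$ and $0\le s_2\le(\beta-\alpha)/(1+\alpha)<\beta$. Take a ladder of log-loss-optimal models. By Lemma 5, the floor has exponent $\alpha$, the ladder is regular, $\kappa_1=1$, and $\kappa_2=\kappa$.

Lemma 6(i) for type 1 bounds the routing exponent by $\beta$. To attain it, set $N_1=\lceil C^{\beta/\alpha}\rceil$ and $N_2=\lceil C\rceil$. On a query of type $t$, scan the first $N_t$ coordinates of that type in order. Stop at a nonzero coordinate and return the answer it reveals. If none is found, answer 0. Charging two units per coordinate scanned makes this a system. Its average cost is $O(N_1^{1-s_1}+N_2)=O(C)$, and its error is $v_1(N_1)+v_2(N_2)=O(C^{-\beta})$.

*Step 3: compute the exponent of self-confidence.* We have $1-\kappa s_2=\kappa\beta/\gamma$. By Lemma 6(ii) for type 2, output-only policies have exponent at most $\gamma$. If $\beta=\alpha$, part (a) gives equality. Assume now that $\beta>\alpha$, so that $s_1>0$ and $\kappa\beta>\alpha$.

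At size $P$, the doubt on an unseen query of type $t$ is $P^{-\kappa_t(e_t-s_t)+o(1)}$. For large $P$ it is smaller for type 2, because

$$\kappa(\beta-s_2)=\kappa\beta-1+\kappa\beta/\gamma\ge\kappa(\beta+1)-1=\alpha>\alpha-s_1 .$$

For large $C$, choose ladder sizes $P'=\Theta(C^{\gamma/(\kappa\beta)})$ and $P''=\Theta(C^{\gamma/\alpha})$, so that $P'<P''$. Run all ladder models up to size $P''$. Use threshold zero, except at size $P'$, where the threshold is the doubt on unseen queries of type 2. Seen queries stop with the correct answer. The remaining queries of type 2 stop at $P'$, and those of type 1 stop at $P''$. The error is at most

$$(P')^{-\kappa\beta+o(1)}+(P'')^{-\alpha+o(1)}=C^{-\gamma+o(1)}.$$

A query continues past a model only if it is unseen by that model. Summing over the geometric sizes bounds the average cost by

$$(P')^{1-\kappa s_2+o(1)}+(P'')^{1-s_1+o(1)}=C^{1+o(1)}+C^{\gamma/\beta+o(1)}=C^{1+o(1)}.$$

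Confidence cascades therefore have exponent exactly $\gamma$.

*Step 4: attain $\beta$ by selecting a ladder model.* At the smallest value $\gamma=\kappa\beta$, we have $s_2=0$. Use the scan from Step 2 as a router. It sends the query to the smallest ladder model that reads the coordinate found, or to $f_0$ if none is found. For large $C$, this gives the same answers as the scan almost surely.

Position $i$ of type 1 has probability $O(i^{-1-s_1})$ and needs size $i^{1+o(1)}$. Position $i$ of type 2 has probability $O(i^{-1-\beta})$ and needs size $i^{1/\kappa+o(1)}$. Since $1/\kappa-\beta<1$, the added average cost is at most

$$P_0+\sum_{i\le N_1}i^{-s_1+o(1)}+\sum_{i\le N_2}i^{1/\kappa-1-\beta+o(1)}\le C^{1+o(1)}.$$

This completes (b).

*Step 5: prove (c).* Use the same task with $s_2=0$. At size $P$, read the first $n_2=\lceil P^{\sigma/\beta}\rceil$ coordinates of type 2 and the first $P-n_2$ of type 1, and output the posterior. Since $L_Y^*(P)\ge\phi_1(P)$ and $n_2=o(P)$, Equation 14 bounds the suboptimality by

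$$\phi_2(n_2)+\phi_1(P-n_2)-\phi_1(P)\le P^{-\sigma+o(1)}+P^{\sigma/\beta-1-\alpha+o(1)}=P^{-\sigma+o(1)}.$$

The last step uses $\sigma<\kappa\beta$. Part (a) gives exponent at least $\sigma$ for confidence cascades. Lemma 6(ii), with $\sigma/\beta$ in place of $\kappa$, gives exponent at most $\sigma$ for all output-only policies. ∎

The same construction shows that the order in Theorem 1 is forced.

**Proposition 1 (No other order suffices).** *For every $\beta\in(0,\infty)$, some sparse task has routing exponent $\beta$ and the following property. For every $q\in(0,1)$ other than $1/(1+\beta)$, output-only policies on any ladder of $L_q$-optimal models have exponent strictly below $\beta$.*

**Proof.** Let $\alpha=\beta/(1+\beta)$, and take $(s_1,e_1)=(\alpha,\alpha)$ and $(s_2,e_2)=(0,\beta)$. This is an instance of Equation 15, so its routing exponent is $\beta$. Both types satisfy $e_t/(1-s_t)=\beta$. For the power loss, Lemma 5 has $a_1=\beta/(1+\beta)$ and $a_2=q\beta$. These differ, so $\kappa_t<1$ for one type $t$. Lemma 6(ii) bounds the exponent by

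$$\frac{\kappa_te_t}{1-\kappa_ts_t}<\frac{e_t}{1-s_t}=\beta.\qquad∎$$
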